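\documentclass[conference,letterpaper,onecolumn]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\prox}{prox}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\ex}{\mathrm{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Global Stability of the Arrow--Hurwicz Iteration\\ behind AMP: The Sharp Stepsize Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Approximate message passing (AMP) for the LASSO is a primal dual hybrid gradient iteration without extrapolation, also known as the Arrow--Hurwicz method. Ma, Kang, Silverstein and Baron proved local stability of an AMP variant with a parameter $e<\min\{1,4/(\|A\|^2+2)\}$, where $A$ is the regression matrix, and left global convergence open. We find the global stability threshold of the underlying iteration. Consider any convex--concave problem with bilinear coupling $A$ that has a saddle point, and constant stepsizes with $\sigma\tau\|A\|^2<2$. We show that the iterates are bounded from every initialization, and that their averages over $T$ iterations have primal-dual gap $O(1/T)$ on bounded sets, with dimension-free constants. If the dual function is strongly convex, as in the LASSO, the iterates themselves converge. This needs no separate upper bound on either stepsize, and the stepsizes may adapt if they do so slowly enough. Consequently, once the change of its stepsize per iteration is limited, the AMP variant converges to a LASSO solution for every matrix whenever $e<\min\{1,2/\|A\|^2\}$. The constant $2$ is sharp: whenever $2/L<e\le 4/(L+2)$, there is a LASSO instance with $\|A\|^2=L$ on which the variant, with or without the limit, has an attracting periodic orbit.
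\end{abstract}

\section{Introduction}
\label{sec:intro}

Given a matrix $A\in\R^{n\times N}$, data $y\in\R^n$ and $\gamma>0$, the least absolute shrinkage and selection operator (LASSO) is the problem
\begin{equation}
x^*\in\argmin_{x\in\R^N}\ \tfrac12\|y-Ax\|^2+\gamma\|x\|_1 .
\label{eq:lasso}
\end{equation}
Throughout, $\|\cdot\|$ is the Euclidean or spectral norm and $L:=\|A\|^2$. Approximate message passing (AMP)~\cite{DMM} is a fast method for \eqref{eq:lasso}, but its usual guarantees concern large random matrices. They let the dimension grow before the number of iterations~\cite{BM}, or bound the number of iterations in terms of the dimension~\cite{LiWei}.

A route to arbitrary finite matrices was opened by Rangan et al.~\cite{RSFS}, who identified AMP with a primal dual hybrid gradient (PDHG) iteration with adaptive stepsizes. Ma, Kang, Silverstein and Baron~\cite{MKSB} used this to design a variant, eAMP, whose equilibria solve \eqref{eq:lasso} exactly. For generic instances they established local stability when its parameter satisfies $0<e<\min\{1,4/(L+2)\}$. Their simulations led them to ask whether convergence is global.

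The obstacle is not special to AMP. The PDHG iteration in question has no extrapolation step, so it is the method of Arrow and Hurwicz~\cite{AHU}, popularized in imaging by Zhu and Chan~\cite{ZhuChan}. Let $\tau$ and $\sigma$ be its primal and dual stepsizes. With extrapolation, Chambolle and Pock~\cite{CP} prove convergence and an ergodic rate $O(1/T)$ when $\sigma\tau L<1$; see~\cite{BUG} for larger steps. Without extrapolation they obtain $O(1/\sqrt T)$ on bounded domains. Other analyses use diminishing steps~\cite{BR}, or assume that the dual function is $\mu$-strongly convex and that $\tau L$ is at most of order $\mu$~\cite{HYY}. The last condition excludes AMP. There $\mu=1$, and the equilibrium stepsize $\tau=(1-\|x^*\|_0/n)^{-1}$ can be arbitrarily large.

In game theory the same iteration is called alternating gradient descent-ascent. It conserves a quadratic energy in unconstrained bilinear games~\cite{BGP}, and a mirror version has rate $O(T^{-2/3})$ under constraints~\cite{WTP}. Nan et al.~\cite{Nan} prove the rate $O(1/T)$ for small steps in matrix games with an interior equilibrium. For other games they give a local result and numerical evidence.

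The works closest to ours are \cite{MKSB}, \cite{HYY} and \cite{Nan}. Our results differ from them as follows.\\
$\bullet$ For any closed proper convex functions admitting a saddle point, the single condition $\sigma\tau L<2$ gives global stability and the ergodic rate $O(1/T)$ with constant stepsizes (Propositions~\ref{prop:main} and~\ref{prop:avg}). No smoothness, interior solution or bounded domain is needed.\\
$\bullet$ If the dual function is strongly convex, the iterates converge however large $\tau$ is, also under slowly varying adaptive stepsizes. Linearly growing stepsizes give squared dual error $O(1/t^2)$ without extrapolation (Proposition~\ref{prop:last}).\\
$\bullet$ With a limit on the change of its stepsize, eAMP converges on every LASSO instance when $e<\min\{1,2/L\}$ (Proposition~\ref{prop:lasso}). Without a limit it can diverge (Section~\ref{sec:sharp}).\\
$\bullet$ The constant $2$ cannot be increased in any of these results. Every $e>2/L$ allowed in~\cite{MKSB} admits an attracting cycle on some instance (Proposition~\ref{prop:cycle}).

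The proof uses the multipliers of O'Shea, Zames and Falb~\cite{OY,ZF,WB}, and a continuation argument in the style of Megretski and Rantzer~\cite{MR}. Such tools were brought to optimization in~\cite{LRP} and applied to alternating methods on smooth, strongly convex--concave problems in~\cite{ZWLG}. Our new ingredient is an explicit multiplier with infinite memory whose phase is exactly right on a whole band of frequencies. This is what allows the damping to be arbitrarily weak or absent. The link between cycles and phase limits of multipliers is known~\cite{ZCH}, and cycles of the heavy-ball method are studied in~\cite{GTD}.

\section{Proposed Algorithm}
\label{sec:algo}

Let $f$ on $\R^N$ and $g^*$ on $\R^n$ be closed, proper and convex. To minimize $g(Ax)+f(x)$, where $g$ is the conjugate of $g^*$, one seeks a saddle point of
\[
\Lag(x,s):=f(x)+\ip{s}{Ax}-g^*(s).
\]
With $\prox_h(v):=\argmin_u\{h(u)+\frac12\|u-v\|^2\}$, the PDHG iteration of~\cite{MKSB} is
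\begin{equation}
s^{t+1}=\prox_{\sigma_tg^*}\big(s^t+\sigma_tAx^t\big),\qquad
x^{t+1}=\prox_{\tau_tf}\big(x^t-\tau_tA^Ts^{t+1}\big).
\label{eq:pdhg}
\end{equation}
Let $\mu\ge0$ be any number for which $g_0:=g^*-\frac\mu2\|\cdot\|^2$ is convex; $\mu=0$ is always allowed. As in~\cite{MKSB}, we tie the stepsizes together through a constant $e>0$:
\begin{equation}
\sigma_t=\frac{e}{\tau_t-e\mu},\qquad \tau_t>e\mu .
\label{eq:steps}
\end{equation}
Every constant pair $(\sigma,\tau)$ has this form, with $e=\sigma\tau/(1+\sigma\mu)$. Our condition will be $eL<2$. For constant stepsizes it reads
\[
\sigma\tau L<2(1+\sigma\mu).
\]

For the LASSO, $f=\gamma\|\cdot\|_1$, $g^*(s)=\ip ys+\frac12\|s\|^2$ and $\mu=1$. Then eAMP is \eqref{eq:pdhg}--\eqref{eq:steps} with the schedule
\begin{equation}
\tau_{t+1}=1+\tau_t\,\|x^{t+1}\|_0/n ,
\label{eq:schedule}
\end{equation}
and $e=1$ gives the form of the original AMP. Algorithm~\ref{algo} makes one change: the stepsize moves toward the value \eqref{eq:schedule} by at most $\kappa e$ per iteration. It does not cap the stepsize, and it has the same equilibria as eAMP. Below, $\eta(\cdot;\theta)$ is soft thresholding at level $\theta$.

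\begin{algorithm}
\caption{eAMP with a limited change of stepsize}
\label{algo}
\textbf{Input:} $A$, $y$, $\gamma$, $0<e<\min\{1,2/L\}$, $\kappa>0$\\
\textbf{Initialization:} any $x^0$, $s^0$ and $\tau_0\ge1$\\
\textbf{for} $t=0,1,2,\dots$
\begin{align*}
s^{t+1}&=(1-e/\tau_t)\,s^t+(e/\tau_t)(Ax^t-y)\\
x^{t+1}&=\eta\big(x^t-\tau_tA^Ts^{t+1};\gamma\tau_t\big)\\
\tau_{t+1}&=\text{the point of }[\tau_t-\kappa e,\ \tau_t+\kappa e]\text{ nearest to }1+\tau_t\|x^{t+1}\|_0/n
\end{align*}
\end{algorithm}

\section{Global Stability Analysis}
\label{sec:global}

We state the assumptions, prove one estimate for \eqref{eq:pdhg}, and derive the convergence results from it.

\subsection{Assumptions}
\label{subsec:assume}

Fix $\delta\in(0,1]$. The letters $c$ and $C$ denote positive constants that depend only on $\delta$. We assume the following.
\begin{enumerate}
\item $\Lag$ has a saddle point $(x^*,s^*)$, that is, $-A^Ts^*\in\partial f(x^*)$ and $Ax^*\in\partial g^*(s^*)$.
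\item $eL\le2-\delta$.
\item The stepsizes satisfy \eqref{eq:steps} and $|\tau_{t+1}-\tau_t|\le\kappa e\mu$, where $\kappa\le\kappa(\delta)$. The constant $\kappa(\delta)\in(0,1/2]$ is fixed in the proof of Lemma~\ref{lem:apriori}.
\end{enumerate}
For $\mu=0$ the third assumption means constant stepsizes. For $\mu>0$ they may depend on the iterates in any way. Put $\tau_t:=\tau_0$ for $t<0$. Since $\tau_t>e\mu$,
\begin{equation}
\tau_t/\tau_{t'}\le1+\kappa|t-t'|\qquad(t,t'\in\Z).
\label{eq:ratio}
\end{equation}

Let $X^t:=x^t-x^*$ and $S^t:=s^t-s^*$, and define
\[
\varphi(X):=f(x^*+X)-f(x^*)+\ip{A^Ts^*}{X},\qquad
\psi(S):=g_0(s^*+S)-g_0(s^*)-\ip{Ax^*-\mu s^*}{S}.
\]
Both functions are convex and nonnegative, and both vanish at $0$. The optimality conditions of \eqref{eq:pdhg} give $p^t\in\partial\varphi(X^{t+1})$ and $q^t\in\partial\psi(S^{t+1})$ such that
\begin{equation}
X^{t+1}-X^t=-\tau_t\big(A^TS^{t+1}+p^t\big),\qquad
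S^{t+1}-S^t=\frac e{\tau_t}\big(AX^t-\mu S^t-q^t\big).
\label{eq:error}
\end{equation}
We measure progress by
\[
E_t:=\|X^t\|^2+\frac{\tau_t^2}{e}\|S^t\|^2,\qquad
\Gamma_t:=\ip{p^t}{X^{t+1}}+\ip{q^t}{S^{t+1}}+\mu\|S^{t+1}\|^2 .
\]
By convexity, $\Gamma_t\ge\Lag(x^{t+1},s^*)-\Lag(x^*,s^{t+1})\ge0$.

\subsection{Stability from Any Initialization}

\begin{prop}
\label{prop:main}
Under the assumptions of Section~\ref{subsec:assume}, every trajectory of \eqref{eq:pdhg} satisfies
\[
\sup_{t\ge0}E_t+\sum_{t\ge0}\tau_t\Gamma_t\le C\,E_0 .
\]
\end{prop}

We first put \eqref{eq:error} in a symmetric form. Let $B:=\sqrt e\,A$, so that $\|B\|^2\le2-\delta$, and set
\[
U^t:=X^{t+1},\quad Y^t:=\tau_tS^{t+1}/\sqrt e,\quad P^t:=\tau_tp^t,\quad Q^t:=\sqrt e\,q^t,\quad
d_t:=\frac{e\mu+\tau_{t-1}-\tau_t}{\tau_{t-1}}\in[0,1).
\]
Then, for $t\ge0$,
\begin{equation}
Y^t=(1-d_t)Y^{t-1}+BU^{t-1}-Q^t,\qquad U^t=U^{t-1}-B^TY^t-P^t .
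\label{eq:sym}
\end{equation}
We also write
\[
V_t:=\|U^t\|^2+\|Y^t\|^2,\quad D_t:=e\mu/\tau_t<1,\quad Z^t:=D_t^{1/2}Y^t,\quad
a_t:=\ip{P^t}{U^t},\quad b_t:=\ip{Q^t}{Y^t}.
\]
Thus $a_t\ge\tau_t\varphi(U^t)$, $b_t\ge\tau_t\psi(S^{t+1})$ and $\tau_t\Gamma_t=a_t+b_t+\|Z^t\|^2$. Moreover, $V_{-1}=E_0$, and $V_{t-1}$ is within a factor $4$ of $E_t$.

The idea is as follows. Pairing \eqref{eq:sym} with $U^t+U^{t-1}$ and $Y^t+Y^{t-1}$ gives an exact energy balance, but convexity bounds the term $\ip{P^t}{U^{t-1}}$ from the wrong side. Convexity does control pairings with $U^t-\sum_jh_jU^{t+j}$ when $h_j\ge0$ and $\sum_jh_j<1$. The undamped linear part of \eqref{eq:sym} oscillates only at frequencies $\theta$ with $4\sin^2(\theta/2)\le\|B\|^2$, hence $|\theta|<\pi/2$. We therefore choose $h$ so that its filter has the same phase as $U^t+U^{t-1}$ on that band.

\begin{lemma}
\label{lem:mult}
There are numbers $h_j\ge0$, $j\in\Z$, depending only on $\delta$ and decaying faster than any power of $|j|$, with $\sum_jh_j<1$ and the following property. Define $M$, real functions $m$ and $\Psi$, and $\Phi$ and $\Theta$ by
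\begin{gather*}
M(\theta):=1-\sum_jh_j\ex^{ij\theta},\qquad \ex^{i\theta/2}M(\theta)=m(\theta)+i\Psi(\theta),\\
\Phi:=2\sin(\theta/2)\,\Psi,\qquad
\Theta:=\Phi\cdot\Big(1-\frac{2-\delta}{4\sin^2(\theta/2)}\Big).
\end{gather*}
Then $\Phi$ vanishes near $0$, and on $[-\pi,\pi]$ we have $\Phi\ge0$, $\Theta\ge0$ and
\begin{equation}
H:=m\cos(\theta/2)-\tfrac12\Phi+\Theta>0 .
\label{eq:H}
\end{equation}
\end{lemma}

\begin{proof}
Start from
\[
h_j^0:=\frac{3}{(2j+1)^2-4}\quad\text{if }j\ne0\text{ and }j\equiv0,1\pmod4,\qquad h_j^0:=0\quad\text{otherwise},
\]
and mark the associated functions by a subscript $0$. As $j$ runs over all integers congruent to $0$ or $1$ modulo $4$, the number $l=|2j+1|$ runs once over the positive odd integers. The sign of $2j+1$ is $\sqrt2\sin(l\pi/4)$. Hence, with $u=\theta/2$,
\[
m_0=3\sum_{l\text{ odd}}\frac{\cos lu}{4-l^2},\qquad
\Psi_0=3\sqrt2\sum_{l\text{ odd}}\frac{\sin(l\pi/4)\sin lu}{4-l^2}.
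\]
Each of the families $\{\cos lu\}$ and $\{\sin lu\}$, $l$ odd, is an orthogonal basis of $L^2(0,\pi/2)$ with squared norms $\pi/4$. Also,
\[
\int_0^{\pi/2}\sin2u\cos lu\,du=\frac2{4-l^2},\qquad
-\int_{\pi/4}^{\pi/2}\cos2u\sin lu\,du=\frac{2\sin(l\pi/4)}{4-l^2}.
\]
It follows that, with $k:=3\pi/8$,
\begin{equation}
m_0(\theta)=k\sin\theta,\qquad \Psi_0(\theta)=\sqrt2\,k\,(-\cos\theta)_+\qquad(0\le\theta\le\pi).
\label{eq:extremal}
\end{equation}
The function $m_0$ is even, while $\Psi_0$ is odd and symmetric about $\pi$.

We claim that $H_0>0$ on $(0,\pi]$. On $(0,\pi/2]$ we have $H_0=k\sin\theta\cos u>0$. On $[\pi/2,\pi]$ put $v:=-\cos\theta\in[0,1]$. Then $2\sin^2u=1+v$ and $\sin\theta\cos u=(1-v)\sin u$, so
\[
H_0=k(1-v)\sin u\,\Big(1-\frac{\sqrt2\,v}{1+v}\Big)+\frac{\delta\,\Phi_0}{4\sin^2u}.
\]
Both terms are nonnegative. The first is positive for $v<1$ and the second for $v>0$, which proves the claim.

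We now smooth. Let $\chi$ be a smooth even probability density supported in $[-\varepsilon,\varepsilon]$, with $\varepsilon\le\delta/2$, such that $\hat\chi(\xi):=\int\chi(v)\cos(\xi v)\,dv\ge0$. The convolution of an even bump with itself will do. Put
\[
h_j:=h_j^0\,\hat\chi(j+\tfrac12)/\hat\chi(\tfrac12).
\]
These numbers are nonnegative and decay rapidly, and $m+i\Psi=\chi*(m_0+i\Psi_0)/\hat\chi(\frac12)$. By \eqref{eq:extremal}, $m>0$ on $[0,\pi/4]$. In particular $1-\sum_jh_j=m(0)>0$. Also $\Psi\ge0$ on $[0,\pi]$ and $\Psi=0$ on $[0,\pi/2-\varepsilon]$. So $\Phi\ge0$, and on its support $4\sin^2(\theta/2)\ge2-2\varepsilon\ge2-\delta$, which gives $\Theta\ge0$.

Finally, $H$ is even, and $H=m\cos(\theta/2)>0$ on $[0,\pi/4]$. On $[\pi/4,\pi]$ it tends uniformly to $H_0$ as $\varepsilon\to0$. Thus \eqref{eq:H} holds for small $\varepsilon$.
\end{proof}

The next lemma proves the estimate for trajectories that are already known to decay.

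\begin{lemma}
\label{lem:apriori}
Let the assumptions of Section~\ref{subsec:assume} hold, with $(\tau_t)$ bounded. If a solution of \eqref{eq:sym} has $\sum_tV_t<\infty$, then
\[
\sup_{t\ge0}V_t+\mathcal D\le C\,V_{-1},\qquad\text{where }\ \mathcal D:=\sum_{t\ge0}\big(a_t+b_t+\|Z^t\|^2\big).
\]
The same holds from any other starting time.
\end{lemma}

\begin{proof}
Regard $U,Y,P,Q,Z$ as sequences on $\Z$, with their entries at negative times replaced by zero. They are square summable by \eqref{eq:sym}, so $\mathcal D<\infty$. Let $w$ be the delay, $(wU)^t=U^{t-1}$, and let $(MU)^t:=U^t-\sum_jh_jU^{t+j}$. With $\hat U(\theta):=\sum_tU^t\ex^{-it\theta}$, these operators have symbols $\ex^{-i\theta}$ and $M(\theta)$. Inner products of sequences are summed over time. For a real function $G$ we write $G[U]:=\frac1{2\pi}\int_{-\pi}^\pi G\,\|\hat U\|^2d\theta$.

\emph{Step 1: the linear part.} Equation \eqref{eq:sym} reads
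\[
P=-(1-w)U-B^TY+F_1,\qquad Q+d\,wY=-(1-w)Y+BwU+F_2 .
\]
Here $d$ acts by multiplication, and $F_1,F_2$ are supported at $t=0$ with norms at most $C\sqrt{V_{-1}}$. Pair the first equation with $MU$ and the second with $MY$, and add. We have
\[
\operatorname{Re}\big[(1-\ex^{i\theta})M\big]=\Phi,\qquad
\ex^{-i\theta}\overline M-M=-2i\,\ex^{-i\theta/2}\,\Psi .
\]
By the first identity, the terms containing $1-w$ contribute $-\Phi[U]-\Phi[Y]$. By the second, the two terms containing $B$ contribute at most
\[
\frac1{2\pi}\int_{-\pi}^{\pi}2|\Psi|\,\|B\|\,\|\hat U\|\,\|\hat Y\|\,d\theta
\le\frac1{2\pi}\int_{-\pi}^{\pi}\Phi\cdot\Big(\|\hat U\|^2+\frac{2-\delta}{4\sin^2(\theta/2)}\|\hat Y\|^2\Big)d\theta .
\]
Since $\sum_jh_j<1$, we obtain
\begin{equation}
\ip P{MU}+\ip Q{MY}+\ip{d\,wY}{MY}+\Theta[Y]\le C\sqrt{V_{-1}}\ \sup_{t\ge0}\sqrt{V_t}.
\label{eq:master}
\end{equation}

\emph{Step 2: the convex functions.} For $t\ge0$ and $j\in\Z$, the subgradient inequality gives
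\begin{align}
\ip{P^t}{U^{t+j}}&\le a_t-\tau_t\varphi(U^t)+\tau_t\varphi(U^{t+j}),\label{eq:subP}\\
\ip{Q^t}{Y^{t+j}}&\le\frac{\tau_{t+j}}{\tau_t}\big(b_t-\tau_t\psi(S^{t+1})\big)+\tau_{t+j}\psi(S^{t+j+1}).\label{eq:subQ}
\end{align}
When $t+j<0$, the last term in each line is read as zero. Sum over $t$, using \eqref{eq:ratio}, $0\le\tau_t\varphi(U^t)\le a_t$ and $0\le\tau_t\psi(S^{t+1})\le b_t$. This gives
\[
\sum_t\ip{P^t}{U^{t+j}}\le(1+\kappa|j|)\sum_ta_t,\qquad
\sum_t\ip{Q^t}{Y^{t+j}}\le(1+\kappa|j|)\sum_tb_t .
\]
For small $\kappa(\delta)$ we have $\sum_jh_j(1+\kappa|j|)\le1-c$, and therefore
\begin{equation}
\ip P{MU}+\ip Q{MY}\ge c\sum_t(a_t+b_t).
\label{eq:convex}
\end{equation}

\emph{Step 3: the damping.} We show that
\begin{equation}
\ip{d\,wY}{MY}+\Theta[Y]\ge c\,\ip ZZ .
\label{eq:damp}
\end{equation}
If $\mu=0$, then $d=0$ and $Z=0$, and \eqref{eq:damp} follows from $\Theta\ge0$. Let $\mu>0$. We have $|d_{t+1}/D_t-1|\le\kappa$, so \eqref{eq:ratio} gives
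\[
\big|d_{t+1}(D_tD_{t+1+j})^{-1/2}-1\big|\le C\kappa(1+|j|).
\]
Now $\ip{d\,wY}{MY}=\sum_td_{t+1}\ip{Y^t}{(MY)^{t+1}}$ and $\operatorname{Re}[\ex^{i\theta}M]=m\cos(\theta/2)-\Phi/2$. By Cauchy--Schwarz,
\begin{equation}
\ip{d\,wY}{MY}\ge\big(m\cos(\theta/2)-\tfrac12\Phi\big)[Z]-C\kappa\ip ZZ .
\label{eq:damp1}
\end{equation}
By \eqref{eq:H} and compactness, we can fix $\beta\in(0,1)$, depending only on $\delta$, such that $m\cos(\theta/2)-\Phi/2+\beta\Theta\ge c$. Put $\omega_t:=(\beta D_t)^{1/2}$ and $\tilde\omega_t:=(1-\omega_t^2)^{1/2}$. The function $\Theta$ is smooth, even and periodic; let $\Theta_j$ be its Fourier coefficients. As in the IMS localization formula~\cite{CFKS},
\[
\Theta[Y]-\Theta[\omega Y]-\Theta[\tilde\omega Y]
=\tfrac12\sum_{t,t'}\Theta_{t-t'}\big((\omega_t-\omega_{t'})^2+(\tilde\omega_t-\tilde\omega_{t'})^2\big)\ip{Y^t}{Y^{t'}} .
\]
Since $\omega_t^2\le\beta<1$, we have $|\tilde\omega_t-\tilde\omega_{t'}|\le C|\omega_t-\omega_{t'}|$. By \eqref{eq:ratio}, $(\omega_t-\omega_{t'})^2\le\kappa|t-t'|\,\omega_t\omega_{t'}$. The right side is thus at most $C\kappa\ip ZZ$ in absolute value. Since $\Theta\ge0$,
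\[
\Theta[Y]\ge\beta\,\Theta[Z]-C\kappa\ip ZZ .
\]
Adding this to \eqref{eq:damp1} proves \eqref{eq:damp} for small $\kappa(\delta)$. We now fix $\kappa(\delta)$.

\emph{Step 4: the energy.} Let $\mathcal E_t:=V_t+\ip{Y^t}{BU^t}$. Since $\|B\|\le\sqrt2$, we have $\mathcal E_t\ge V_t/4$. For $t\ge1$, \eqref{eq:sym} gives the exact balance
\[
\mathcal E_{t-1}-\mathcal E_t=\ip{P^t}{U^t+U^{t-1}}+\ip{Q^t+d_tY^{t-1}}{Y^t+Y^{t-1}} .
\]
By \eqref{eq:subP} and \eqref{eq:subQ} with $j=-1$, and by \eqref{eq:ratio}, the right side is at most
\[
C\big(a_t+a_{t-1}+b_t+b_{t-1}+\|Z^t\|^2+\|Z^{t-1}\|^2\big).
\]
Sum over $t>T$ and use $\mathcal E_t\to0$. This shows that $V_T\le C\mathcal D$ for every $T\ge0$. Inserting this, \eqref{eq:convex} and \eqref{eq:damp} into \eqref{eq:master} gives $c\,\mathcal D\le C\sqrt{V_{-1}\mathcal D}$. Hence $\mathcal D\le CV_{-1}$, and the lemma follows. The argument is unchanged by a shift of time.
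\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Fix a horizon $T$. Record the stepsizes $\tau_0,\dots,\tau_T$ of the given run and put $\tau_t:=\tau_T$ for $t>T$. From now on this sequence is fixed. For $\rho\ge0$, consider \eqref{eq:sym} with $\varphi,\psi$ replaced by
\[
\varphi_\rho:=\varphi+\tfrac\rho2\|\cdot\|^2,\qquad\psi_\rho:=\psi+\tfrac\rho2\|\cdot\|^2 .
\]
Lemma~\ref{lem:apriori} applies to each of these systems with the same constant $C$.

One step of the system is composed of bounded linear maps and of the nonexpansive maps $\prox_{\tau_t\varphi_\rho}$ and $\prox_{(e/\tau_t)\psi_\rho}$. For $\lambda>0$,
\begin{equation}
\|\prox_{\lambda\varphi_\rho}(v)\|\le\frac{\|v\|}{1+\lambda\rho},\qquad
\|\prox_{\lambda\varphi_\rho}(v)-\prox_{\lambda\varphi_{\rho'}}(v)\|\le\lambda|\rho-\rho'|\,\|v\|,
\label{eq:prox}
\end{equation}
and likewise for $\psi$. The first bound holds because $0$ minimizes $\varphi$. For the second, note that $u=\prox_{\lambda\varphi_\rho}(v)$ equals $\prox_{\lambda\varphi_{\rho'}}(v+\lambda(\rho'-\rho)u)$. Hence, started from the same state $(U,Y)$ at any time, the systems with parameters $\rho$ and $\rho'$ differ after $\ell$ steps by at most $\Lambda_\ell|\rho-\rho'|\,\|(U,Y)\|$. The constant $\Lambda_\ell$ does not depend on $\rho$, $\rho'$, the state or the starting time.

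Call $\rho$ \emph{good} if all trajectories, from all starting times, are square summable. By the first bound in \eqref{eq:prox}, every large $\rho$ is good. Fix $\rho_0>0$ and let $\rho\ge\rho_0$ be good. We have $a_t\ge\rho_0\tau_t\|U^t\|^2$ and $b_t\ge\rho_0(e/\tau_t)\|Y^t\|^2$. So Lemma~\ref{lem:apriori} gives, for all $t_0<t$,
\[
V_t\le CV_{t_0},\qquad\sum_{t'>t_0}V_{t'}\le C'V_{t_0},
\]
where $C'$ does not depend on $\rho$ or $t_0$. Combining these bounds gives $\ell\,V_{t_0+\ell}\le CC'V_{t_0}$, where we may assume $C\ge1$. Choose $\ell\ge4CC'$. Then $\ell$ steps shrink the norm of every state by a factor $1/2$. For $|\rho'-\rho|\le1/(4\Lambda_\ell)$ they shrink it by a factor $3/4$, so $\rho'$ is good. This margin does not depend on $\rho\ge\rho_0$, and finitely many such moves show that $\rho_0$ is good.

Thus Lemma~\ref{lem:apriori} applies for every $\rho>0$. For $t\le T$, the vectors $U^t,Y^t$ are continuous in $\rho$, and by \eqref{eq:sym} so are $P^t,Q^t$. Letting $\rho\to0$ gives
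\[
\max_{0\le t\le T}V_t+\sum_{t=0}^T\tau_t\Gamma_t\le CE_0
\]
for the original run. Since $T$ was arbitrary, the proof is complete.
\end{proof}

\subsection{Convergence of the Averages and of the Iterates}

Without strong convexity the iterates need not converge: for $f=0$ and $g^*=0$ they rotate. Their averages, however, have the same order of guarantee as the extrapolated method of~\cite{CP}.

\begin{prop}
\label{prop:avg}
Suppose that $\Lag$ has a saddle point $(x^*,s^*)$ and that the stepsizes are constant with $\sigma\tau L\le2-\delta$. Let $\bar x^T$ and $\bar s^T$ be the averages of the iterates $1,\dots,T$, and let $R(x,s)^2:=\|x-x^*\|^2/\tau+\|s-s^*\|^2/\sigma$. Then, for all $x\in\operatorname{dom}f$ and $s\in\operatorname{dom}g^*$,
\[
\Lag(\bar x^T,s)-\Lag(x,\bar s^T)\le\frac CT\,R(x^0,s^0)\big(R(x^0,s^0)+R(x,s)\big).
\]
\end{prop}

\begin{proof}
Take $\mu=0$ and $e=\sigma\tau$. Proposition~\ref{prop:main} gives $\sup_tR(x^t,s^t)^2+\sum_t\Gamma_t\le CR(x^0,s^0)^2$. With $X=x-x^*$ and $S=s-s^*$, we have
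\[
\Lag(x,s)=\Lag(x^*,s^*)+\varphi(X)-\psi(S)+\ip S{AX}.
\]
The subgradient inequality and \eqref{eq:error} give
\begin{align*}
\varphi(X^{t+1})-\varphi(X)-\ip{S^{t+1}}{AX}&\le\ip{p^t}{X^{t+1}}+\tfrac1\tau\ip{X^{t+1}-X^t}{X},\\
\psi(S^{t+1})-\psi(S)+\ip S{AX^{t+1}}&\le\ip{q^t}{S^{t+1}}+\tfrac1\sigma\ip{S^{t+1}-S^t}{S}+\ip S{A(X^{t+1}-X^t)} .
\end{align*}
The left sides add up to $\Lag(x^{t+1},s)-\Lag(x,s^{t+1})$. Sum over $0\le t<T$ and use Jensen's inequality:
\[
T\big(\Lag(\bar x^T,s)-\Lag(x,\bar s^T)\big)\le\sum_t\Gamma_t+\tfrac1\tau\ip{X^T-X^0}X+\tfrac1\sigma\ip{S^T-S^0}S+\ip S{A(X^T-X^0)} .
\]
The claim follows from Cauchy--Schwarz and $\|A\|\le\sqrt{2/(\sigma\tau)}$.
\end{proof}

Taking $f$ and $g^*$ to be indicator functions of simplices, we see that alternating projected gradient descent-ascent has duality gap $O(1/T)$ in every matrix game when $\sigma\tau L<2$.

\begin{prop}
\label{prop:last}
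Let the assumptions of Section~\ref{subsec:assume} hold with $\mu>0$. Then $(x^t,s^t)$ converges to a saddle point $(x^\infty,s^*)$, and $\|s^t-s^*\|^2\le CeE_0/\tau_t^2$. In particular, if $\tau_t=\tau_0+\kappa e\mu t$ with $0<\kappa\le\kappa(\delta)$, then
\[
\|s^t-s^*\|^2\le\frac{C\,E_0}{\kappa^2\mu^2e\,t^2}.
\]
\end{prop}

\begin{proof}
The two bounds are contained in Proposition~\ref{prop:main}. That proposition also shows that $U^t$ is bounded, that $\varphi(U^t)\to0$, and that $\sum_tD_t\|Y^t\|^2<\infty$. Since $\tau_t$ grows at most linearly, $\sum_tD_t=\infty$. Also $D_t\le2D_{t-1}$. Hence there is a subsequence along which $Y^{t-1}\to0$, $Y^t\to0$ and $U^{t-1}\to U^\infty$ for some $U^\infty$.

Along this subsequence, $S^{t+1}\to0$, and \eqref{eq:sym} gives $q^t\to AU^\infty$. The graph of $\partial\psi$ is closed, so $AU^\infty\in\partial\psi(0)$. By lower semicontinuity, $\varphi(U^\infty)=0$. With $x^\infty:=x^*+U^\infty$, these two facts say that $Ax^\infty\in\partial g^*(s^*)$ and $-A^Ts^*\in\partial f(x^\infty)$. So $(x^\infty,s^*)$ is a saddle point.

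Measured from this saddle point, $E_t\to0$ along the subsequence. Proposition~\ref{prop:main}, restarted at those times, gives $E_t\to0$ along the whole sequence.
\end{proof}

\subsection{The LASSO with an Arbitrary Matrix}

\begin{prop}
\label{prop:lasso}
Let $A$, $y$ and $\gamma>0$ be arbitrary. Let $0<e<\min\{1,2/L\}$, $\delta:=\min\{1,2-eL\}$ and $0<\kappa\le\kappa(\delta)$. From every initialization, the iterates $x^t$ of Algorithm~\ref{algo} converge to a solution of \eqref{eq:lasso}.

Suppose further that the solution $x^*$ is unique, that its support $K$ has $|K|<n$, and that $|[A^T(y-Ax^*)]_i|<\gamma$ for $i\notin K$. Then Algorithm~\ref{algo} coincides with eAMP after finitely many iterations, $\tau_t\to\hat\tau:=(1-|K|/n)^{-1}$, and the convergence is geometric.
\end{prop}

\begin{proof}
The update keeps $\tau_t\ge1>e$. For any solution $x^*$, the pair $(x^*,Ax^*-y)$ is a saddle point. So Proposition~\ref{prop:last} applies with $\mu=1$ and proves the first claim.

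Under the further assumptions, $|x_i^t/\tau_t-[A^Ts^{t+1}]_i|<\gamma$ for $i\notin K$ and large $t$. Hence $x^t$ eventually has the support and signs of $x^*$. From then on, $\tau_{t+1}-\tau_t$ equals $(1-|K|/n)(\hat\tau-\tau_t)$, truncated to $[-\kappa e,\kappa e]$. Thus $\tau_t\to\hat\tau$, and the truncation is eventually inactive.

The errors $(X^t_K,S^t)$ then obey a linear recursion whose matrices converge. Put $\alpha:=1-e/\hat\tau\in(0,1)$. As in~\cite{MKSB}, the eigenvalues of the limit matrix are $\alpha$ and the roots of
\begin{equation}
z^2-(1+\alpha-e\lambda)z+\alpha=0,
\label{eq:char}
\end{equation}
where $\lambda$ ranges over the eigenvalues of $A_K^TA_K$. These roots lie in the open unit disc when $0<e\lambda<2(1+\alpha)$. Uniqueness of $x^*$ gives $\lambda>0$, and $e\lambda\le eL<2$.
\end{proof}

The value of $\kappa(\delta)$ need not be known. If $\kappa$ is replaced by any sequence tending to zero, Proposition~\ref{prop:last} applies from some time on, and $x^t$ still converges to a solution. Likewise, for $e<\min\{1,2/L\}$, unmodified eAMP converges along every run on which $|\tau_{t+1}-\tau_t|\le\kappa(\delta)e$ eventually holds.

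\section{Demonstration of Sharpness}
\label{sec:sharp}

We now show, by explicit instances, that the constant $2$ cannot be raised and that the schedule \eqref{eq:schedule} cannot be left unrestricted.

\begin{prop}
\label{prop:cycle}
Let $\gamma>0$, $L>0$ and $2/L<e\le4/(L+2)$. For every sufficiently large $n$ there are $y\in\R^n$ and $A\in\R^{n\times(n-1)}$, of full column rank and with $\|A\|^2=L$, such that the following hold for eAMP, and for the updates of Algorithm~\ref{algo} with any $\kappa>0$.
\begin{enumerate}
\item The unique LASSO solution $x^*$ is a locally stable equilibrium.
\item There is also an attracting, nonconstant periodic orbit. On it $\tau_t\equiv n$, and the mean of $x^t$ is not $x^*$.
\end{enumerate}
Both properties persist under small perturbations of $(A,y)$.
\end{prop}

\begin{proof}
The hypothesis implies $L>2$ and $e<1$. Choose $r\ge6$ with $r\equiv2\pmod4$, so large that $2+2\sin(\pi/r)<eL$. The frequencies $\theta_\pm:=\pi/2\pm\pi/r$ are multiples of $2\pi/r$. The $r$-periodic sequence
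\[
R_t:=\sum_\pm\sin\big((t+\tfrac12)\theta_\pm\big)=2\sin\frac{(2t+1)\pi}4\,\cos\frac{(2t+1)\pi}{2r}
\]
attains its largest absolute value on $\{0,\dots,r-1\}$ only at $t=0$ and $t=r-1$. Since $R_{r-1}=-R_0<0$, we have $R_t<R_0$ for $0<t<r$.

For a small $\nu>0$, put
\[
\lambda_\pm:=2-2\cos\theta_\pm+\nu\sin(\theta_\pm/2)\in(0,eL).
\]
Let $W$ be the symmetric $2\times2$ matrix with eigenvectors $(1,\pm1)$ and eigenvalues $\lambda_\pm/e$. For $\alpha$ near $1$, define the real $r$-periodic sequence
\begin{equation}
\Xi^t:=\frac1r\sum_{z^r=1}z^t\,(z-\alpha)\Big[(z-\alpha)(1-z^{-1})I+eW\Big]^{-1}\binom10 .
\label{eq:Xi}
\end{equation}
At $\alpha=1$ and $z=\ex^{i\theta}$, the matrix in brackets has eigenvalues $\lambda_\pm-2+2\cos\theta$. For small $\nu$ these are nonzero. They stay away from zero as $\nu\to0$, except at $z=\ex^{\pm i\theta_+}$ and $z=\ex^{\pm i\theta_-}$. Evaluating these four terms shows that, at $\alpha=1$, the first coordinate of $\Xi^t$ is
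\[
\Xi_1^t=-\frac{2}{r\nu}R_t+O(1)\qquad(\nu\to0).
\]
Fix $\nu$ so small that
\begin{equation}
\Xi_1^0<0\quad\text{and}\quad\Xi_1^0<\Xi_1^t\quad(0<t<r).
\label{eq:min}
\end{equation}
By continuity, \eqref{eq:min} also holds for $\alpha=1-e/n$ with $n$ large. We use this $\alpha$ from now on.

Choose $A$ with $A^TA=\operatorname{diag}(W,L\,I_{n-3})$, and set $x^t:=x^*+2\gamma n\,(\Xi^t,0,\dots,0)$. By \eqref{eq:min}, we can choose $x^*$ with positive entries such that $x_1^t<0$ when $r$ divides $t$, while all other entries of all $x^t$ are positive. Put
\[
y:=Ax^*+\gamma A(A^TA)^{-1}\mathbf 1 .
\]
Then $A^T(y-Ax^*)=\gamma\mathbf1$, so $x^*$ is the unique solution.

Let $S^t$ be the $r$-periodic solution of $S^{t+1}=\alpha S^t+(1-\alpha)AX^t$, and let $s^t:=Ax^*-y+S^t$. Comparing Fourier coefficients with \eqref{eq:Xi} gives
\[
X^t-X^{t-1}+nA^TS^t=\gamma n\big(\mathbf1-\operatorname{sign}x^t\big).
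\]
This is the optimality condition for $x^t=\eta(x^{t-1}-nA^Ts^t;\gamma n)$. Since $\|x^t\|_0=n-1$, the value $\tau=n$ is fixed by \eqref{eq:schedule}. We have therefore found a periodic orbit of both algorithms. The term $z=1$ in \eqref{eq:Xi} shows that the mean of $(X_1^t,X_2^t)$ is $(2\gamma/r)W^{-1}(1,0)^T\ne0$.

Near this orbit, and near the equilibrium, no coordinate of $x^t$ vanishes and the limit on the stepsize is inactive. The iteration is smooth there, and its Jacobian is block triangular with constant diagonal blocks. Their eigenvalues are $1-1/n$, $\alpha$, and the roots of \eqref{eq:char} with
\[
0<e\lambda\le eL\le4-2e<2(1+\alpha).
\]
All of them lie in the open unit disc. So the equilibrium and the orbit are both attracting, and both persist by the implicit function theorem.
\end{proof}

The orbit is also a trajectory of \eqref{eq:pdhg} with constant stepsizes and $\sigma\tau L=eL\,n/(n-e)$, which can be made arbitrarily close to $2$. Neither its iterates nor its averages approach the solution. Hence the constant $2$ is sharp in Propositions~\ref{prop:main}--\ref{prop:lasso}. The bad instances contain an open set, so genericity of $A$ does not rule them out. They need not be typical of large Gaussian matrices, and they do not conflict with the simulations in~\cite{MKSB}.

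Finally, we show that unmodified eAMP can diverge however small $eL$ is. Let $n=1$, $N=6$ and $A=a\mathbf1^T$, with $a>0$, $0<e<1$ and $eL\le2$. Take $y>\gamma/(ea)$ and start from $x^0=0$, $s^0=0$, $\tau_0=1$. All coordinates of $x^t$ share one value $\xi_t$. While this value is positive, $\tau_t=1+6\tau_{t-1}$, and the increments $v_t:=\xi_{t+1}-\xi_t$ satisfy $v_0=eay-\gamma>0$ and
\[
v_t=\frac{\tau_t-e}{\tau_{t-1}}\,v_{t-1}+e(ay-\gamma-L\xi_t)\ge6v_{t-1}-2\xi_t .
\]
If $v_{t-1}\ge\xi_t/2$, as is the case for $t=1$, then $v_t\ge\xi_t$ and hence $v_t\ge\xi_{t+1}/2$. By induction, $\xi_t$ at least doubles in every iteration.

\section{Conclusion}
\label{sec:conclusion}

We determined the global stability threshold of the PDHG iteration that underlies AMP. For problems with a saddle point and constant stepsizes, $\sigma\tau\|A\|^2<2$ gives bounded iterates and an ergodic rate $O(1/T)$. Strong convexity of the dual function adds convergence of the iterates and permits slowly adapting stepsizes. For the LASSO, eAMP with a sufficiently tight limit on the change of its stepsize converges globally when $e<\min\{1,2/\|A\|^2\}$, while every $e>2/\|A\|^2$ in the locally stable range of~\cite{MKSB} admits attracting cycles. We have not treated the boundary case $e\|A\|^2=2$, nor computed the constants $C$ and $\kappa(\delta)$.

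\end{document}
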